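# A DIMENSION LAW FOR MINIMUM RELATIVE ENTROPY SOLUTIONS WITH DOUBLING REFERENCE MEASURES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\sigma$ be a doubling probability measure on the circle or on an interval, possibly singular. Let $u_n$ minimize entropy relative to $\sigma$ among densities having the same trigonometric or power moments as $u$ up to order $n$. For $1<q,r<\infty$, with conjugate exponents $q',r'$, we ask whether the Rényi divergence of order $r$ of $u$ controls that of order $q$ of $u_n$, both being measured from the optimal value. It does if $q'>r'+\kappa(\sigma)$, and it does not if $q'<r'+\kappa(\sigma)$. On the circle $\kappa(\sigma)$ is half the upper regularity dimension of $\sigma$. On the interval the dimensions at the endpoints count in full. In the first range $u_n\to u$ in $L^q$ for every density $u\in L^r$, with no smoothness or positivity assumption. For Lebesgue measure on the circle, and for Riesz products realizing every larger dimension, this convergence holds if and only if $q'\ge r'+\kappa(\sigma)$.

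---

Ben-Tal and Charnes [1] carried the duality theory of constrained relative entropy from finite distributions to general measures. With finitely many constraints, the optimal density is the exponential of a combination of the constraint functions. Their paper ends with the suggestion that constraints with values in a Hilbert space can be treated in the same way. In practice such a constraint is truncated, and one needs to know how the exponential solutions behave as the truncation is removed.

For the classical moment problems, Mead and Papanicolaou [2] proved weak convergence. Borwein and Lewis [3] proved convergence in $L^1$ for densities of finite entropy, and Teboulle and Vajda [4] treated other entropies. Rates and uniform convergence have been obtained under smoothness and positivity assumptions [3], [5], [6]. For rough densities the difficulty is that the objective controls only $\int u_n\log u_n$. It leaves room for tall peaks which are absent from the density that produced the moments.

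Here we determine how tall these peaks can be, for every doubling reference measure $\sigma$. The answer is the critical relation
$$q'=r'+\kappa(\sigma)$$
between the integrability $r$ of a feasible density, the integrability $q$ of the optimal one, and a dimension of $\sigma$. When $q'$ is larger we prove a Rényi inequality, uniform in the number of constraints, together with convergence in $L^q$. When $q'$ is smaller the inequality fails for a fixed number of constraints. For Lebesgue measure on the circle and a family of Riesz products, we also show that a generic density in $L^r$ then has solutions unbounded in $L^q$. We know of no published result giving these exponents.

The main tool is an inequality for any two positive measures with the same moments (Lemma 2). Its proof writes a polynomial as a quotient of Cauchy transforms and estimates it as in Krein's theorem on entire functions of bounded type. This device is classical in weighted approximation, notably in de Branges' work; see [7]. The role of doubling in polynomial inequalities was brought out by Mastroianni and Totik [8].

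The sections are as follows:

1. A formal statement of the problem.
2. Some preliminaries.
3. Pairs of measures with the same moments.
4. Solutions with two peaks.
5. The critical exponent for problem $(A_n)$.
6. The case of Lebesgue measure and Riesz products.
7. Generalizations and limitations.

## 1. A FORMAL STATEMENT OF THE PROBLEM

Let $T$ be the circle $\mathbb R/2\pi\mathbb Z$ or the interval $[-1,1]$. Let $V_n$ be the space of real trigonometric, respectively algebraic, polynomials of degree at most $n$. Let $\sigma$ be a Borel probability measure on $T$, playing the part of $c(t)dt$ in [1]. Densities, norms and unmarked integrals refer to $\sigma$.

Given a probability density $u$, consider the dual pair
$$(A_n)\qquad I_n=\inf\Big\{\int w\log w:\ w\ge0,\ \int vw=\int vu\ \text{ for all } v\in V_n\Big\},$$
$$(B_n)\qquad \sup_{v\in V_n}\Big\{\int vu-\log\int e^v\Big\}.$$
The solution of $(A_n)$ is denoted by $u_n$. For $1<r<\infty$ put $r'=r/(r-1)$ and
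$$D_r(u)=\frac1{r-1}\log\int u^r=r'\log\|u\|_r .$$
This is the Rényi divergence of order $r$. It increases with $r$, and $D_r(u)\ge\int u\log u\ge I_n\ge0$.

Let $B(x,y)$ be the closed ball of centre $x$ and radius $y$. Throughout, $\sigma$ is *doubling*: $\sigma(B(x,2y))\le C\sigma(B(x,y))$ for all $x\in T$ and $y>0$. Put $j(x)=1$ at the endpoints of the interval and $j(x)=2$ at all other points. Doubling is equivalent to the existence of $\kappa$ and $C_0$ such that
$$\sigma(B(x,y))\le C_0\,(y/s)^{j(x)\kappa}\,\sigma(B(x,s)),\qquad x\in T,\ 0<s\le y. \tag{1}$$
We define $\kappa(\sigma)$ as the infimum of such $\kappa$. On the circle, $2\kappa(\sigma)$ is the upper regularity (or Assouad) dimension of $\sigma$; see [9].

We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when this holds in both directions. In Sections 2 and 3 and in Theorem 1, constants never depend on $n$.

## 2. SOME PRELIMINARIES

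**Doubling measures.** Condition (1) gives $\sigma(B(x,s))\gtrsim s^{2\kappa}$ for $s\le1$. Thus $\sigma$ has full support, and counting disjoint balls shows that $\kappa\ge1/2$. For small $y$, doubling also gives $\sigma(B(x,3y))\ge(1+c)\sigma(B(x,y))$. Hence, for some $\eta>0$,
$$\sigma(B(x,d))\gtrsim(d/y)^\eta\sigma(B(x,y)),\qquad 0<y\le d\le1. \tag{2}$$
In particular $\sigma$ has no atoms.

We extend measures to $\mathbb R$, periodically for the circle and by zero for the interval. Since $2\kappa\ge1$, condition (1) survives this extension. Fix an integer $p>\kappa$ and put
$$\varphi_{x,y}(t)=\big(1+(t-x)^2/y^2\big)^{-p}.$$
Let $M$ be the uncentred maximal operator of $\sigma$, which is bounded on $L^r$. Summing over the balls $B(x,2^iy)$ and using (1), we obtain
$$\int_{\mathbb R}\varphi_{x,y}\,u\,d\sigma\lesssim\sigma(B(x,y))\,Mu(t),\qquad t\in B(x,y). \tag{3}$$

**Duality.** A nonconstant $v\in V_n$ satisfies $\int vu<\max v$. Hence the concave objective of $(B_n)$ tends to $-\infty$ along every ray, modulo constants, and attains its maximum. As in [1], it follows that the values of $(A_n)$ and $(B_n)$ agree, and that $u_n$ is the unique function $e^g$, $g\in V_n$, with the moments of $u$.

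We use this description for every nonzero integrable $u\ge0$, so that $(cu)_n=cu_n$. By the inverse function theorem, $u\mapsto\log u_n$ is continuous from $L^1$ to $V_n$.

If $u$ is a probability density with $\int u\log u<\infty$, then $u_n\to u$ in $L^1$ [3]. Indeed, the values of $(B_n)$ increase to the supremum over all continuous $v$, which is $\int u\log u$. The difference equals $\int u\log(u/u_n)$, and Pinsker's inequality applies.

**Cauchy transforms.** Let $\nu$ be a finite real measure on $T$ annihilating $V_n$, and let $g\in V_n$. Then
$$\int_{\mathbb R}\frac{g(t)-g(z)}{z-t}\,d\nu(t)=0,\qquad z\in\mathbb C. \tag{4}$$
On the interval the integrand is a polynomial of degree less than $n$. On the circle the integral is improper. Summing over periods replaces its integrand by $\frac12(g(t)-g(z))\cot\frac{z-t}2$, a trigonometric polynomial of degree at most $n$.

Consequently the functions
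$$G(z)=\int_{\mathbb R}\frac{d\nu(t)}{z-t},\qquad F(z)=\int_{\mathbb R}\frac{g(t)\,d\nu(t)}{z-t}$$
satisfy $F=gG$ in the upper half-plane. On the circle these integrals converge because $\nu$ and $g\nu$ have mean zero, and
$$G(z)=-i\sum_{k>n}e^{ikz}\int_Te^{-ikt}\,d\nu(t).$$

## 3. PAIRS OF MEASURES WITH THE SAME MOMENTS

In this section $\nu_1,\nu_2$ are arbitrary finite positive measures on $T$ that agree on $V_n$. Put $\nu=\nu_1-\nu_2$ and $\mu=\nu_1+\nu_2$. Call $(x,y)$ *balanced with weight* $W>0$ if
$$\int_{\mathbb R}\varphi_{x,y}\,d\nu_1=2W,\qquad \int_{\mathbb R}\varphi_{x,y}\,d\nu_2=W .$$
Let $g\in V_n$ be nonconstant. Constants depend only on $p$.

**Lemma 1.** *Let $(x,y)$ be balanced with weight $W$. Suppose that $x$ is an interior critical point of $g$ or an endpoint of $T$. Put, respectively,*
$$A=\int_{\mathbb R}\frac{|g(t)|\,d\mu(t)}{1+(t-x)^2/y^2}\qquad\text{or}\qquad A=\int_T|g|\,d\mu .$$
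*Then for all complex $z$,*
$$|g(z)|\le\big(|g(x)|+A/W\big)\,e^{C(1+|z-x|/y)} .$$

*Proof.* Translate and dilate so that $x=0$ and $y=1$. Let $\tau$ be $n$ times the original value of $y$ on the circle, and let $\tau=0$ on the interval. Put $\Gamma=\max_{|z-i|\le1/2}|G(z)|$.

*Step 1: bounds for $G$ and $F$.* By partial fractions, $W=\int(1+t^2)^{-p}d\nu$ is a linear combination of $G(i),\dots,G^{(p-1)}(i)$ and their conjugates. Hence $W\lesssim\Gamma$.

For $\operatorname{Im}z\ge1/4$ and real $t$ we have $|i-t|\lesssim(1+|z|)|z-t|$. In this half-plane, therefore,
$$|G^{(2p-1)}(z)|\lesssim W(1+|z|)^{2p},\qquad |F'(z)|\lesssim A(1+|z|)^2 .$$
Set $E=(|F(i)|+A)/\Gamma$. Taylor's formula at $i$ gives
$$|G(z)|\lesssim\Gamma(1+|z|)^{4p},\qquad |F(z)|\lesssim E\Gamma(1+|z|)^3 . \tag{5}$$

*Step 2: growth of $g$.* The function $e^{-i\tau z}G(z)$ is bounded and analytic for $\operatorname{Im}z\ge1/4$. Choose $z_1$ with $|z_1-i|\le1/2$ and $|G(z_1)|=\Gamma$. Let $\omega$ be the harmonic measure of this half-plane at $z_1$. On the boundary line $s+i/4$ we have $d\omega\asymp ds/(1+s^2)$.

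Jensen's inequality gives $\tau/4\le\int\log|G/\Gamma|\,d\omega$. By (5),
$$\tau+\int\log^-|G/\Gamma|\,d\omega\lesssim1 .$$
Since $g=F/G$, the subharmonic function $\phi=\log^+|g/E|$ satisfies
$$\int\frac{\phi(s+i/4)}{1+s^2}\,ds\lesssim1 .$$

Now $g$ is a polynomial, or a trigonometric polynomial of exponential type at most $\tau$. On both sides of the line we therefore have the Poisson majorization
$$\phi(\xi+i\zeta+i/4)\le\tau|\zeta|+\frac1\pi\int\frac{|\zeta|}{(\xi-s)^2+\zeta^2}\,\phi(s+i/4)\,ds .$$
For $R\ge1$, the integral of this kernel over $|\xi|,|\zeta|\le3R$ is $O(R)$ for every $s$, and is $O(R^3/s^2)$ for $|s|\ge6R$. It is thus $O(R^3/(1+s^2))$. Averaging $\phi$ over the disc of centre $z$ and radius $R=1+|z|$ yields
$$|g(z)|\le E\,e^{C(1+|z|)} . \tag{6}$$

*Step 3: the size of $E$.* At an endpoint $|F(i)|\le A$, so $E\lesssim A/W$ and we are done.

Suppose $g'(0)=0$. For $0<\varepsilon<1$, define $F_\varepsilon,G_\varepsilon$ by restricting the integrals to $|t|>\varepsilon$. Comparison of kernels gives $|F(i)-F_\varepsilon(0)|\le C_\varepsilon A$.

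The derivatives of $G_\varepsilon$ at $i$ of order less than $2p-1$ are $O(\Gamma)$. On the segment $[0,i]$ we have $|G_\varepsilon^{(2p-1)}|\le C_\varepsilon W$. Hence $|G_\varepsilon(0)|\le C_\varepsilon\Gamma$. Identity (4) at $z=0$ reads
$$F_\varepsilon(0)=g(0)G_\varepsilon(0)+\int_{|t|\le\varepsilon}\frac{g(t)-g(0)}t\,d\nu(t).$$
By (6) and Schwarz's lemma, $|g(t)-g(0)|\lesssim Et^2$ for $|t|\le1$. The last integral is therefore at most $C\varepsilon E\Gamma$ in modulus, with $C$ independent of $\varepsilon$. Altogether,
$$E\Gamma\le C_\varepsilon\big(A+|g(0)|\Gamma\big)+C\varepsilon E\Gamma .$$
Fixing $\varepsilon$ small gives $E\lesssim|g(0)|+A/W$. □

**Lemma 2.** *Let $x_k$ be distinct points of $T$, each a critical point of $g$ or an endpoint. Let $(x_k,y_k)$ be balanced with weight $W_k$, and put*
$$\Lambda_k=\max\{|g(z)-g(x_k)|:\ z\in\mathbb C,\ |z-x_k|\le y_k\}.$$
*There is a constant $C_*$ such that*
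$$\sum_kW_k\big(\Lambda_k-C_*|g(x_k)|\big)^+\lesssim\int_T|g|\,d\mu .$$

*Proof.* Let $A_k$ be as in Lemma 1. Put $E_k=|g(x_k)|+A_k/W_k$ and $\theta_k=\Lambda_k/E_k$. Lemma 1 gives $\theta_k\le C_*$, so the sum is at most $\sum\theta_kA_k$. The endpoints contribute at most $2C_*\int_T|g|\,d\mu$.

For the other points it suffices to prove
$$\sum_k\frac{\theta_k}{1+(t-x_k)^2/y_k^2}\lesssim1,\qquad t\in\mathbb R, \tag{7}$$
where on the circle the sum includes all periodic copies.

Order the points by distance from $t$. Suppose $x_k$ is the $l$-th, and put $R=1+2|t-x_k|/y_k$. Then $g'$ has at least $l$ zeros within distance $Ry_k$ of $x_k$. On the circle $|z-x_k|=5Ry_k$, Lemma 1 and Cauchy's estimate give $|g'|\le E_ke^{CR}/y_k$.

Divide $g'$ by the $l$ linear factors and apply the maximum principle. Each factor has modulus at least $4Ry_k$ on that circle, and at most $2Ry_k$ on $|z-x_k|\le y_k$. Thus $|g'|\le2^{-l}E_ke^{CR}/y_k$ on the smaller disc, and
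$$\theta_k\le\min(C_*,\,2^{-l}e^{CR}).$$
If $l\le C'R$, the $l$-th term of (7) is $\lesssim R^{-2}\lesssim l^{-2}$. If $l>C'R$, with $C'$ large enough, it is at most $2^{-l/2}$. This proves (7). □

## 4. SOLUTIONS WITH TWO PEAKS

Lemma 2 suggests that a peak of mass $1/\lambda$ in the optimal density can be narrower than its counterpart in a feasible density by a factor $\lambda^{1/j(x)}$. We now construct such a peak. A second, flat peak will absorb the discrepancy in the moments.

Put $\Delta=2\kappa$ for some $\kappa$ satisfying (1), and fix an integer $N\ge2\Delta/\eta$. Constants may now depend on $\sigma,q,r,N$. Given $x\in T$, put $j=j(x)$, and translate and reflect so that $x=0$ and $[0,1]\subset T$. For $\lambda\ge1$ and $0<y\le d\le1/2$, define
$$s=y\lambda^{-1/j},\qquad \delta^{2N}=(s/d)^j,$$
$$B=B(0,y),\qquad B_0=B(0,s),\qquad B_1=B(d,\delta d).$$

**Lemma 3.** *There are $0<c_1<C_1$, independent of $N$, such that for large $\lambda$ one can arrange*
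$$\sigma(B_1)\asymp\lambda^{r'}\sigma(B),\qquad \lambda^{c_1}\le d/y\le\lambda^{C_1}. \tag{8}$$
*One may prescribe either $d=1/2$, or any value $y\le\lambda^{-C_1}/2$.*

*Proof.* Put $\psi=\sigma(B_1)/\sigma(B)$. By (1), (2) and the choice of $N$,
$$(d/y)^{\eta/2}\lambda^{-\eta/4}\le\delta^\Delta(d/y)^\eta\lesssim\psi\lesssim(d/y)^\Delta .$$
Doubling $d$ or halving $y$ changes $\psi$ by a bounded factor. Start from $d=y$ and repeat the appropriate operation until $\psi$ first exceeds $\lambda^{r'}$. Then (8) holds with $c_1=r'/(2\Delta)$ and $C_1=2r'/\eta+1$. □

Call $B(x,y)$ *admissible* if $x$ is an endpoint or $[x-y,x+y]\subset T$. On the circle every ball is admissible.

**Lemma 4.** *Suppose that $B$ is admissible, that (8) holds, and that $\sigma(B)\gtrsim\lambda^{\kappa_1}\sigma(B_0)$ for some fixed $\kappa_1>0$. Put $h=1/\sigma(B_1)$. Let $n=N+1$ on the circle and $n=2N+j$ on the interval. For large $\lambda$ there is a bounded probability density $u$ such that*
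$$\log h-C\le I_n\le D_r(u)\le\log h+C,$$
$$D_q(u_n)\ge\log h+(r'+\kappa_1-q')\log\lambda-C .$$

*Proof.* Let $S(t)=t$ on the interval, and $S(t)=\sin(t/2)$ on the circle, represented by $[-\pi,\pi]$. Put
$$X=\frac{S(t)}{S(d)},\qquad Y=\frac{S(d-t)}{S(d)},\qquad J=2N+j .$$
Then $|X|\asymp|t|/d$ and $|Y|\asymp|t-d|/d$. The products $X^iY^{J-i}$, $0\le i\le J$, form a basis of $V_n$.

*Step 1: the optimal density.* Define
$$Q=\delta^{-2N}X^jY^{2N}\ge0,\qquad e^\ell=\frac{\varepsilon\,\sigma(B_1)}{\lambda\,\sigma(B_0)},\qquad g=\log h+\ell\,Y^J-Q .$$
The small number $\varepsilon>0$ will be fixed in Step 2. Until then constants do not depend on it, provided $\lambda$ is large in terms of $\varepsilon$. By (1) and (8), $|\ell|\lesssim\log\lambda$.

On $B$ we have $Y=1+O(y/d)$, so that $\ell(Y^J-1)=o(1)$ and $Q\asymp(|t|/s)^j$. Thus $e^g\asymp\varepsilon e^{-Q}/(\lambda\sigma(B_0))$ there, and doubling gives
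$$\int_Be^g\asymp\varepsilon/\lambda,\qquad \int_B|t|e^g\lesssim s\varepsilon/\lambda . \tag{9}$$

Off $B$ we have $|Y|\lesssim(d/y)|X|$. Hence $|\ell Y^J|\le C|\ell|Q/\lambda\le Q/2$, and
$$he^{-2Q}\le e^g\le he^{-Q/2}.$$
In particular $e^g\asymp h$ on $B_1$.

Moreover $Q\gtrsim(|t|/s)^j$ for $|t|\le d/2$, and $Q\gtrsim(|t-d|/\delta d)^{2N}$ elsewhere. By doubling,
$$\int e^{-Q/4}\lesssim\sigma(B_0)+\sigma(B_1)\lesssim1/h .$$
These estimates give
$$\int e^g\asymp1,\qquad \int e^g|g-\log h|\lesssim1 . \tag{10}$$

*Step 2: a feasible density.* We first find $w$ on $B$ such that
$$0\le w\lesssim\frac{\varepsilon}{\lambda\sigma(B)},\qquad \int_BX^iY^{J-i}(e^g-w)=0\quad(i<j).$$
For $j=1$ a constant suffices. For $j=2$, (9) shows that the mean of $X/Y$ under the measure $Y^Je^g\sigma|_B$ is $o(y/d)$. On $[y/2,y]$ we have $X/Y\ge cy/d$, and on $[-y,-y/2]$ we have $X/Y\le-cy/d$. Both intervals have measure $\asymp\sigma(B)$, so a nonnegative combination of their indicators will do.

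Consider the functional $L(v)=\int_Bv(e^g-w)$ on $V_n$. For $v=\sum a_iX^iY^{J-i}$,
$$|L(v)|\lesssim\frac\varepsilon\lambda\Big(\frac yd\Big)^j\max_{i\ge j}|a_i|=\varepsilon\,\delta^{2N}\max_{i\ge j}|a_i| .$$
On $B_1$ we have $X\asymp1$ and $v=X^J\sum a_i(Y/X)^{J-i}$. There the coordinate $Y/X$ has derivative of size $\asymp1/d$ and runs over an interval of length $\asymp\delta$ containing $0$. A polynomial of degree $J$ exceeds half its maximum modulus on a subinterval of fixed relative length. Hence, by doubling,
$$\max_i|a_i|\delta^{J-i}\lesssim h\int_{B_1}|v| .$$
Since $J-i\le2N$ for $i\ge j$, it follows that $|L(v)|\lesssim\varepsilon h\int_{B_1}|v|$.

By the Hahn–Banach theorem, $L(v)=\int_{B_1}vf$ for some $f$ with $|f|\lesssim\varepsilon h$. Fix $\varepsilon$ so small that $e^g+f\ge0$ on $B_1$. Define $u=w$ on $B$, $u=e^g+f$ on $B_1$, and $u=e^g$ elsewhere. This function has the moments of $e^g$, so $u_n=e^g$.

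*Step 3: the divergences.* Since $u\lesssim h$ off $B$, (8) gives
$$\int u^r\lesssim h^{r-1}+\lambda^{-r}\sigma(B)^{1-r}\lesssim h^{r-1}.$$
Integration over $B_0$ gives
$$\int u_n^q\gtrsim\lambda^{-q}\sigma(B_0)^{1-q}\gtrsim\lambda^{-q}\big(h\lambda^{r'+\kappa_1}\big)^{q-1}.$$
Normalize $u$. By (10) this changes only the constants, and $I_n=\log h+O(1)$. □

## 5. THE CRITICAL EXPONENT FOR PROBLEM $(A_n)$

**Theorem 1.** *Let $\sigma$ satisfy (1). Let $1<q,r<\infty$ and $q'\ge r'+\kappa$. For every probability density $u\in L^r$ and every $n$,*
$$D_q(u_n)\le D_r(u)+\kappa\log\big(1+D_r(u)-I_n\big)+C, \tag{11}$$
$$\|u_n\|_q\le C\|u\|_r, \tag{12}$$
*where $C$ depends only on $r,\kappa,C_0$. Moreover $u_n\to u$ in $L^q$.*

*Proof.* By monotonicity in $q$ we may assume $q'=r'+\kappa$. Put $\gamma=\kappa(q-1)$. Then
$$0<\gamma<1,\qquad q-1=(1-\gamma)(r-1).$$
Put
$$K=D_r(u)-I_n,\qquad m=e^{-D_r(u)},\qquad Z=e^{(q-1)(D_q(u_n)-D_r(u))}.$$
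Replace $u$ by $mu$, and write $u_n=e^g$ for the rescaled solution. We then have
$$\int u=\int u^r=m,\qquad \int u_n^q=mZ,\qquad \int gu=\int gu_n=-mK .$$
If $g$ is constant, then $u_n=m\le1$ and there is nothing to estimate. Assume it is not.

*Step 1: the integral of $|g|$.* The inequality $ug^+\le u\log^+u+e^g$ gives $\int ug^+\lesssim m$. Jensen's inequality gives $\int u_ng^+\lesssim m\log(1+Z)$. Since $|g|=2g^+-g$,
$$H:=\int|g|(u+u_n)\lesssim m\big(1+K+\log(1+Z)\big). \tag{13}$$

*Step 2: isolating the peaks.* Cut $T$ at the local minima of $g$. Each piece $T_k$, regarded as an interval in $\mathbb R$, contains a point $x_k$ away from which $g$ decreases. This point is a critical point of $g$ or an endpoint of $T$.

Let $y_k$ be the largest $y>0$ for which
$$\int_{\mathbb R}\varphi_{x_k,y}\,u_n\,d\sigma\ge2\int_{\mathbb R}\varphi_{x_k,y}\,u\,d\sigma ,$$
and let $y_k=0$ if there is none. The ratio of the two integrals is continuous in $y$ and tends to $1$ as $y\to\infty$. Thus $y_k$ is finite. If $y_k>0$, then $(x_k,y_k)$ is balanced for $\nu_1=u_n\sigma$ and $\nu_2=u\sigma$, with some weight $W_k$.

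Suppose $t\in T_k$ and $y=|t-x_k|>y_k$. Between $x_k$ and $t$ we have $u_n\ge u_n(t)$, and this segment has measure $\gtrsim\sigma(B(x_k,y))$. The maximality of $y_k$ and (3) give
$$u_n(t)\lesssim Mu(t). \tag{14}$$

For the indices with $y_k>0$, put
$$U_k=B(x_k,y_k),\qquad \rho_k=\frac{W_k}{\sigma(U_k)},\qquad m_k=\int_{T_k\cap U_k}u_n,\qquad h_k=u_n(x_k).$$
Then $m_k\le\int_{U_k}u_n\lesssim W_k$, and by (3) we have $\rho_k\lesssim Mu$ on $U_k$.

Project to $T$ those $U_k$ for which $b<\rho_k\le2b$, and select a subcover of their union with overlap at most two. On each selected set the average of $u_n$ is $\lesssim b$. The corresponding $m_k$ therefore sum to at most $Cb\,\sigma\{Mu>cb\}$. Summing over dyadic levels, we obtain
$$\sum_{\rho_k>b}m_k\rho_k^{r-1}\lesssim\int_{Mu>cb}(Mu)^r,\qquad b\ge0 . \tag{15}$$

*Step 3: the heights of the peaks.* Let $\Lambda_k$ be as in Lemma 2. By Schwarz's lemma, $g\ge g(x_k)-1$ within distance $y_k(1+\Lambda_k)^{-1/j(x_k)}$ of $x_k$. Integrating $u_n$ over this ball and using (1), we find
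$$h_k\lesssim\rho_k(1+\Lambda_k)^\kappa .$$

For $h_k>1$ put $\Lambda_k^*=(\Lambda_k-C_*\log h_k)^+$. Lemma 2 gives $\sum_{h_k>1}m_k\Lambda_k^*\lesssim H$. Either $h_k\lesssim\rho_k(1+\log h_k)^\kappa$ or $h_k\lesssim\rho_k(\Lambda_k^*)^\kappa$. Since $q<r$, in both cases
$$h_k^{q-1}\lesssim\rho_k^{r-1}+\rho_k^{q-1}(\Lambda_k^*)^\gamma .$$

For $a\ge1$ let $S_a=\sum_{h_k>a}m_k\rho_k^{r-1}$. Hölder's inequality gives
$$\sum_{h_k>a}m_kh_k^{q-1}\lesssim S_a+S_a^{1-\gamma}H^\gamma . \tag{16}$$
Together with (14), this yields
$$\int_{u_n>a}u_n^q\lesssim\int_{Mu>ca}(Mu)^r+S_a+S_a^{1-\gamma}H^\gamma . \tag{17}$$

*Step 4: conclusion.* By (15) and the maximal theorem, $S_1\lesssim m$. Also $\int_{u_n\le1}u_n^q\le m$. Hence (13) and (17), with $a=1$, imply
$$Z\lesssim\big(1+K+\log(1+Z)\big)^\gamma .$$
Therefore $Z\lesssim(1+K)^\gamma$, which is (11). Inequality (12) follows on dividing (11) by $q'$, because $I_n\ge0$ and $q'>r'$.

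Now fix $u$. The numbers $K,Z,H$ are bounded in $n$. By (16), $\sum_{h_k>a}m_k\le C_ua^{1-q}$. By (15), for every $b>0$,
$$S_a\le C_u\,b^{r-1}a^{1-q}+C\int_{Mu>cb}(Mu)^r .$$
Thus $S_a\to0$ as $a\to\infty$, uniformly in $n$. By (17) the functions $u_n^q$ are uniformly integrable. Since $u_n\to u$ in $L^1$, convergence in $L^q$ follows. □

Theorem 1 applies whenever $q'>r'+\kappa(\sigma)$. The next result shows that this threshold is exact for each individual measure.

**Theorem 2.** *Let $\sigma$ be any doubling probability measure on $T$. Let $1<q,r<\infty$ and $q'<r'+\kappa(\sigma)$. There are a fixed $n$ and a sequence of probability densities $u\in L^\infty$ along which*
$$D_r(u)-I_n=O(1),\qquad D_q(u_n)-D_r(u)\to\infty .$$

*Proof.* Choose $\kappa_1>0$ with $q'-r'<\kappa_1<\kappa(\sigma)$. We claim that for every $\lambda>1$ there are arbitrarily small admissible balls with
$$\sigma(B(x,y))>\lambda^{\kappa_1}\sigma\big(B(x,y\lambda^{-1/j(x)})\big).$$

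If this failed for some $\lambda$, iteration and doubling would give (1), with exponent $\kappa_1$, for all admissible balls. Consider an interior point $x$ of the interval at distance $y_0<y$ from the nearer endpoint. For radii at least $y_0$, the balls about $x$ and about that endpoint have comparable measures. For radii at most $y_0$, the balls about $x$ are admissible. Combining the two ranges would give (1) with exponent $\kappa_1$ for all balls. This contradicts $\kappa_1<\kappa(\sigma)$.

For each large $\lambda$ take such a ball with $y\le\lambda^{-C_1}/2$. Choose $d$ by Lemma 3 and apply Lemma 4. Along a subsequence $j(x)$, and hence $n$, is constant. □

When the dimension is attained at one point, the same threshold governs the norm inequality.

**Theorem 3.** *Suppose that $\sigma$ satisfies (1), and that $\sigma(B(x,y))\asymp y^{j(x)\kappa}$ for some $x\in T$ and all $0<y\le1$. For $1<q,r<\infty$, inequality (12) holds if and only if $q'\ge r'+\kappa$. Otherwise it fails for a fixed $n$.*

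*Proof.* Sufficiency is Theorem 1. Suppose $q'<r'+\kappa$, and apply Lemmas 3 and 4 at $x$, with $d=1/2$ and $\kappa_1=\kappa$. By (1) and (8),
$$1\le h\lesssim\delta^{-\Delta}\lesssim\lambda^{C_2/N},$$
where $C_2$ is independent of $N$. Hence
$$\log\frac{\|u_n\|_q}{\|u\|_r}=\frac{D_q(u_n)}{q'}-\frac{D_r(u)}{r'}\ge\Big(\frac{r'+\kappa-q'}{q'}-\frac{C_2}N\Big)\log\lambda-C .$$
Fix $N$ large and let $\lambda\to\infty$. □

For example, let $\sigma$ be proportional to $(1-t)^\alpha(1+t)^\beta dt$, with $\alpha,\beta>-1$. For $y\le2$,
$$\sigma(B(x,y))\asymp y(y+1-x)^\alpha(y+1+x)^\beta .$$
Theorem 3 therefore applies with $\kappa=\max(\tfrac12,1+\alpha,1+\beta)$. For the Hausdorff problem with Lebesgue measure, the exact range in (12) is $q\le2-1/r$.

## 6. THE CASE OF LEBESGUE MEASURE AND RIESZ PRODUCTS

For $0\le a<1$ consider the Riesz product [10, Chapter V] on the circle,
$$\sigma=\prod_{i\ge0}(1-a\cos3^it)\,\frac{dt}{2\pi},\qquad\text{and put}\qquad 2\kappa=1+\log_3\frac1{1-a}. \tag{18}$$
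The case $a=0$ is Lebesgue measure. As $a$ varies, $\kappa$ takes every value in $[1/2,\infty)$.

Write $\sigma=P_k\sigma_k$, where $P_k$ is the product of the first $k$ factors. The degree of $P_k$ is $(3^k-1)/2$. The probability measure $\sigma_k$ has period $2\pi3^{-k}$, and the map $t\mapsto3^kt$ carries it to $\sigma$. Since $|(\log P_k)'|\lesssim3^k$,
$$\sigma(B(x,\pi3^{-k}))\asymp3^{-k}P_k(x).$$
Every factor is at least $1-a$, with equality at $x=0$. Hence the hypotheses of Theorem 3 hold at $x=0$, and $\kappa(\sigma)=\kappa$.

**Theorem 4.** *Let $\sigma$ and $\kappa$ be given by (18), and let $1<q,r<\infty$. Then $u_n\to u$ in $L^q$ for every density $u\in L^r$ if and only if $q'\ge r'+\kappa$. Otherwise $\sup_n\|u_n\|_q=\infty$ for a residual set of nonnegative $u\in L^r$.*

*Proof.* Sufficiency is Theorem 1. Let $q'<r'+\kappa$. The nonzero nonnegative elements of $L^r$ form a Baire space, in which the sets $\{u:\sup_n\|u_n\|_q>b\}$ are open. It suffices to show that each of these sets contains points arbitrarily close to any positive continuous function $u^0$.

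Choose a continuous $0\le\chi\le1$, equal to $1$ on some arc, with $\|\chi u^0\|_r$ small. By Theorem 3, inequality (12) fails for some fixed degree $n_0$. By homogeneity and continuity there is then a positive continuous $v$ with $\|v\|_r$ as small, and $\|v_{n_0}\|_q$ as large, as we please. Put
$$\Phi(t,s)=(1-\chi(t))u^0(t)+\chi(t)v(s).$$
For each $t$, let $e^{\Psi(t,\cdot)}$ be the solution of degree $n_0$ associated with $\Phi(t,\cdot)$, and put $R=e^\Psi-\Phi$. Both $\Psi$ and $R$ are continuous, and $R(t,\cdot)\sigma$ annihilates $V_{n_0}$. With respect to $\sigma\times\sigma$, the norm $\|\Phi-u^0\|_r$ is small, while
$$\|e^\Psi\|_q\ge\sigma\{\chi=1\}^{1/q}\|v_{n_0}\|_q>b .$$

Let $\Psi_L,R_L$ be the Fejér means of order $L$ in the variable $t$. For $3^k>4L$ define
$$n=n_03^k+L,\qquad g(t)=\Psi_L(t,3^kt),\qquad u(t)=e^{g(t)}-R_L(t,3^kt).$$
Then $g\in V_n$. For large $L$, independently of $k$, the function $u$ is uniformly close to $\Phi(t,3^kt)$, and so is positive.

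We claim that $u_n=e^g$. Write $R_L(t,s)=\sum_{|l|\le L}e^{ilt}f_l(s)$, where each $f_l\sigma$ annihilates $V_{n_0}$. For $w\in V_n$,
$$\int w(t)e^{ilt}f_l(3^kt)\,d\sigma=\int\big[w(t)e^{ilt}P_k(t)\big]f_l(3^kt)\,d\sigma_k .$$
By periodicity, only the frequencies $l'3^k$ of the bracket contribute. Its degree is less than $(n_0+1)3^k$, so $|l'|\le n_0$. Each contribution is a multiple of $\int e^{il's}f_l(s)\,d\sigma(s)=0$. This proves the claim.

The same periodicity shows that, for fixed integers $l,l'$ and large $k$,
$$\int e^{ilt}e^{il'3^kt}\,d\sigma=\Big(\int e^{ilt}P_k\,\frac{dt}{2\pi}\Big)\Big(\int e^{il's}\,d\sigma\Big).$$
Hence the law of $(t,3^kt)$ under $\sigma$ converges weakly to $\sigma\times\sigma$. Taking first $L$ and then $k$ large, we make $\|u-u^0\|_r$ small and $\|u_n\|_q>b$. □

For Lebesgue measure the exact range of convergence is
$$q\le\frac{3r-1}{r+1}.$$
Since $\kappa\to\infty$ as $a\to1$, no pair $q,r\in(1,\infty)$ serves for all reference measures, even among doubling ones.

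## 7. GENERALIZATIONS AND LIMITATIONS

We return to the Hilbert space constraint proposed in [1]. Take Lebesgue measure on the circle and prescribe the whole sequence of Fourier coefficients, as an element of $\ell^2$. By Parseval's identity, the residual of the $n$-th truncated solution has norm $\|u_n-u\|_2$. Theorem 4 shows that, for $2\le r<\infty$, this residual tends to zero for all densities in $L^r$ exactly when $r\ge3$. For a generic nonnegative $u\in L^2$ it is unbounded.

Lemmas 1 and 2 use neither the entropy nor the reference measure. They therefore apply, in the classical moment problems, to the general integrands of [1, Section 7] and to discrete measures. We have not derived the resulting exponents.

Several cases remain open. Theorems 1 and 2 do not decide $q'=r'+\kappa(\sigma)$ when the infimum defining $\kappa(\sigma)$ is not attained. Divergence for a single density has been proved only for the measures (18). Finally, we do not know whether the logarithmic term in (11) can be removed.
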